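# Model-fitting on large alphabets: a sharp finite-sample law for the divergence statistic

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider the divergence statistic for testing the fit of an exponential family on $N$ letters with $k$ residual degrees of freedom. For a fixed family it is known to be asymptotically chi-square under the model and Gaussian under a fixed alternative. We show that one shifted noncentral chi-square law approximates it for all families, under the model and under near and distant alternatives. For $k\ge2$ the worst-case Kolmogorov error has exact order $\min\{1,m^{-1/2}+N/(m\sqrt k)\}$, where $m$ is the smallest expected count. The constants depend only on a bound for the log-likelihood ratio between the true distribution and its best fit. We deduce a necessary and sufficient condition for the uniform validity of chi-square thresholds on growing alphabets, and uniformly accurate thresholds under $\epsilon$-contamination.**

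## I. Introduction

Let $Z_1,\dots,Z_n$ be i.i.d. with a distribution $\mu$ of full support on $\mathsf Z=\{1,\dots,N\}$, and let $\Gamma^n$ be their empirical distribution. The fit of a $d$-dimensional exponential family $\{\pi_\theta\}$ is usually judged by
$$T_n:=2n\inf_\theta D(\Gamma^n\|\pi_\theta).$$
Let $\pi^*$ be the member of the family that minimizes $D(\mu\|\cdot)$, and put $k=N-d-1$. The main theorem of Unnikrishnan [1, Theorem III.2] combines the classical limit $T_n\to\chi^2_k$ for $\mu=\pi^*$ with the limit
$$\frac{T_n-2nD(\mu\|\pi^*)}{2\sqrt n}\xrightarrow{d.}\mathcal N(0,\sigma_\mu^2),\qquad \sigma^2_\mu:=\mathsf{Var}_\mu\log\frac{\mu}{\pi^*},\tag{1}$$
for $\mu\ne\pi^*$.

Both limits keep the alphabet, the family and $\mu$ fixed, and neither has an error bound. They also miss the case in which a fraction of order $n^{-1/2}$ of the data are outliers. We replace them by a single finite-sample approximation and determine the order of its worst-case error.

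The closest earlier work is that of Drost, Kallenberg, Moore and Oosterhoff [2], [3]. For a simple hypothesis on a fixed alphabet, they approximate the power by Gaussian quadratic forms, with error $O(n^{-1/2})$ at both local and distant alternatives. We take the form of our approximation from them. Under the null hypothesis, explicit bounds appear in [4] and [5], and rates faster than $n^{-1/2}$ are known for a fixed simple hypothesis [6]. In growing dimension, there are limit theorems for log-linear models [7] and sparse tables [8], [9], and Portnoy's condition $N^{3/2}/n\to0$ for simple hypotheses [10]. Critical dimensions for other models are found in [11]–[13]. To our knowledge, no earlier result gives the order of the error uniformly over exponential families and alternatives.

Section II fixes the setting, Section III states the results, and Section IV concludes. Proofs are in the appendix. Functions on $\mathsf Z$ are treated as vectors, with products, quotients and roots taken entrywise. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Hilbert–Schmidt norm, $\|\cdot\|_2$ for the $L^2$ norm of a random variable, and $d_{\rm K}$ for the supremum distance between distribution functions. Finally, $\chi^2_k(\nu)$ has the law of $|G+c|^2$, where $G$ is standard Gaussian in $\mathbb R^k$ and $|c|^2=\nu$.

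## II. Problem Setup

Fix a distribution $\pi$ of full support and functions $\psi=(\psi_1,\dots,\psi_d)^T$ such that $V:=\operatorname{span}\{1,\psi_1,\dots,\psi_d\}$ has dimension $d+1<N$. The model is
$$\mathcal E_\pi:=\{\pi_\theta:\theta\in\mathbb R^d\},\qquad \pi_\theta\propto\pi\exp(\theta^T\psi).$$
The case $d=0$ is a simple hypothesis. Since $T_n$ is defined by an infimum, the maximum-likelihood estimate need not exist.

The amount of data per letter is measured by
$$m:=\min_i n\mu_i,\qquad \rho:=\sum_i\frac1{n\mu_i}\le\frac Nm .$$

## III. Finite-sample analysis

We use the following known fact; see [1, Lemma III.1 and Appendix A].

**Lemma III.1.** *For $\mu$ of full support, $D(\mu\|\cdot)$ has a unique minimizer $\pi^*\in\mathcal E_\pi$. It depends continuously on $\mu$, and $\mu-\pi^*\perp V$.*

Put $L:=\log(\mu/\pi^*)$ and $D_\mu:=D(\mu\|\pi^*)$. Define
$$\beta:=d-\operatorname{tr}\big[(\mathrm{Cov}_{\pi^*}\psi)^{-1}\mathrm{Cov}_\mu\psi\big],\qquad \nu:=\max\{n\sigma_\mu^2+\beta,\,0\},$$
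with $\beta=0$ if $d=0$. The trace is the one in Takeuchi's information criterion [14]. Our approximation and its error are
$$T_n^*:=2nD_\mu+\beta-\nu+\chi_k^2(\nu),\qquad \Delta:=d_{\rm K}(T_n,T_n^*).$$

**Theorem III.2.** *For each $K\ge0$ there is a constant $C$, depending only on $K$, with the following property. Let $n$, $N$ and $\mathcal E_\pi$ be arbitrary, and suppose that $\max_i|L_i|\le K$. Put*
$$s:=\sqrt{k+n\sigma_\mu^2},\qquad \mathcal R:=\frac1{\sqrt m}+\frac\rho s .$$
*If $k\ge2$, then*
$$\Delta\le C\big(\mathcal R+Ne^{-m/C}\big).\tag{2}$$
*If $k=1$, the bound holds with the additional term $C\sqrt{\mathcal R/s}$.*

For $\mu\in\mathcal E_\pi$ we have $L=0$ and $T_n^*=\chi^2_k$, so the constant is absolute. For fixed $\mu\notin\mathcal E_\pi$ we have $\nu\sim n\sigma_\mu^2$, and (1) follows. Thus Theorem III.2 contains both parts of [1, Theorem III.2].

### A. Sharpness of the bound

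Let $\Delta^*(N,k,m)$ be the supremum of $\Delta$ over all $n$, all families with the given $N$ and $k$, and all $\mu$ with $\min_i n\mu_i\ge m$ and $\max_i|L_i|\le1$.

**Theorem III.3.** *(i) Up to absolute constant factors, for all $2\le k<N$ and $m\ge1$,*
$$\Delta^*(N,k,m)\asymp\min\Big\{1,\ \frac1{\sqrt m}+\frac N{m\sqrt k}\Big\}.$$

*(ii) There are absolute constants $c_0,c_1,C_1>0$ with the following property. Let $2\le k<N$. Suppose that $\lfloor N/2\rfloor$ letters have expected count $m\ge4$, that the others have expected count $2m$, and that $N/(m\sqrt k)\le c_0$. Then some family with $k$ degrees of freedom contains $\mu$ and satisfies*
$$d_{\rm K}(T_n,\chi_k^2)\ge c_1\frac N{m\sqrt k}-\frac{C_1}{\sqrt m}.$$

The term $m^{-1/2}$ in (i) is attained at an alternative. This is consistent with the faster null rates of [6], which we do not improve.

### B. Implications of the results

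*1) Validity of chi-square thresholds:* Let $N$, $k\ge2$ and $m\geq1$ vary. Then $d_{\rm K}(T_n,\chi_k^2)\to0$, uniformly over all families and all null distributions with expected counts at least $m$, **if and only if $N/(m\sqrt k)\to0$**.

Sufficiency follows from Theorem III.3(i), since $1/m\le N/(m\sqrt k)$. For necessity, pass to a subsequence on which the ratio is bounded below. If $N\to\infty$, increase $m$ until the ratio is close to a small constant; then $m\to\infty$ and (ii) applies. If $N$ is bounded, so is $m$, and a bounded $n$ gives a statistic with a bounded number of values.

When all probabilities have order $1/N$, the condition reads $n\gg N^2/\sqrt k$. This is $n\gg N^{3/2}$ for $k\asymp N$, and $n\gg N^2$ for bounded $k$.

*2) Power against distant alternatives:* Suppose that $K$ is bounded, that $\sigma_\mu$ and $N\min_i\mu_i$ are bounded below, and that $N=o(n^{3/4})$. Then $\mathcal R=O(\sqrt{N/n}+N^2n^{-3/2})$, and $\Delta\to0$. Since $\mathrm{Cov}_\mu\psi\preceq e^K\mathrm{Cov}_{\pi^*}\psi$, we have $\beta=O(N)$ and $\nu\sim n\sigma_\mu^2$. Hence, for every sequence of families,
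$$\frac{T_n-2nD_\mu-k-\beta}{2\sqrt n\,\sigma_\mu}\xrightarrow{d.}\mathcal N(0,1).$$
In this range the centering in (1) is correct exactly when $k+\beta=o(\sqrt n)$.

*3) Thresholds robust to outliers:* Fix a family with $k\ge2$, a compact $\Theta\subset\mathbb R^d$ and $\epsilon_0<1$. Consider all $\mu=(1-\epsilon)\pi_\theta+\epsilon\xi$ with $\theta\in\Theta$, $0\le\epsilon\le\epsilon_0$ and $\xi$ an arbitrary distribution. They form a compact subset of the open simplex. By Lemma III.1, $K$ is bounded on this set, so $\Delta=O(n^{-1/2})$ uniformly. The worst-case false alarm probability of any threshold can therefore be computed from $T_n^*$ with error $O(n^{-1/2})$, however $\epsilon$ varies with $n$.

## IV. Conclusion and future work

One law describes the divergence statistic under the model and away from it, and its worst-case error is known up to constants for all $N$, $m$ and $k\ge2$. We have not evaluated the constants or optimized their dependence on $K$. We also do not claim sharpness for $k=1$.

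## Appendix

### A. Three auxiliary lemmas

In this subsection $C$ denotes absolute constants.

**Lemma A.1.** *The density $f_{k,\nu}$ of $\chi_k^2(\nu)$ satisfies $f_{k,\nu}(y)\le C/\sqrt{y+k-1}$. For $k\ge2$, $h\ge0$ and all $t$,*
$$\mathsf P\{|\chi_k^2(\nu)-t|\le h\}\le\frac{Ch}{\sqrt{k+\nu}},\qquad d_{\rm K}\big(\chi_k^2(\nu),\chi_k^2(\nu+h)-h\big)\le\frac{Ch}{k+\nu}.$$
*For $k=1$ both bounds hold after adding $Ce^{-\nu/2}\sqrt h$.*

*Proof:* Write $f_j=f_{j,0}$. Then $f_{k,\nu}=\sum_jp_jf_{k+2j}$, with Poisson$(\nu/2)$ weights $p_j$ and $p_{-1}=0$. Stirling's formula gives
$$f_j(y)\le \frac C{\sqrt y},\qquad p_j\le \frac C{\sqrt{1+\nu}},\qquad |p_j-p_{j-1}|\le \frac C{1+\nu}.$$
For $j\ge2$ it also gives $f_j\le C/\sqrt j$ and $|f_j-f_{j+2}|=2|f'_{j+2}|\le C/j$. Comparing Laplace transforms shows that $\sum_{i\ge0}f_{j+2i}(y)=\frac12\mathsf P\{\chi^2_{j-2}\le y\}\le\frac12$ for $j\geq2$.

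Bounding either the densities or the weights in the mixture, we get $f_{k,\nu}(y)\le C/\sqrt y$ and, for $k\ge2$,
$$f_{k,\nu}\le C/\sqrt{k+\nu},\qquad |f_{k,\nu}-f_{k+2,\nu}|\le C/(k+\nu).$$
For $k=1$, the first term of the mixture adds $e^{-\nu/2}f_1$ to both bounds. Now integrate, using $\partial_\nu\mathsf P\{\chi_k^2(\nu)\le y\}=-f_{k+2,\nu}(y)$. ∎

The next proof combines the inductive Lindeberg method, as in [15], with moment matching by variables that have a Gaussian component [16]. Related bounds for balls and ellipsoids appear in [17], [18]. We include a proof for completeness and claim no priority for the lemma.

**Lemma A.2.** *Let $Y_1,\dots,Y_n$ be i.i.d. centered vectors in $\mathbb R^k$ with covariance $I/n$ and $|Y_j|\le\delta$. Let $S$ be their sum. For every $c\in\mathbb R^k$,*
$$d_{\rm K}\big(|S+c|^2,\chi_k^2(|c|^2)\big)\le C\delta .$$

*Proof:* Note that $k/n\le\delta^2$. Fix $n_0$, and let $\kappa\le\sqrt{n_0}$ be the best constant for all $n\le n_0$. Let $M$ be a large absolute constant and put $\tau=M^2\delta^2$. The constants $C$ below do not depend on $M$. We may assume $\tau\le1$, since otherwise the distance is at most $M\delta$.

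*Smoothing.* For $r\in\mathbb R$ and $0<t\le2$, put
$$u_t(y)=\mathsf P\{|y+\sqrt tG|\le r\},\quad \varrho_t(y)=\sqrt{|y|^2+t(k-1)},\quad g_t=e^{-|\varrho_t-r|/\sqrt t}.$$
The variable $|y+\sqrt tG|$ is $\sqrt t$-Lipschitz in $G$, so its variance is at most $t$. Its second moment is $\varrho_t^2+t$, so its mean lies in $[\varrho_t,\varrho_t+\sqrt t]$. Gaussian concentration gives
$$|u_t-\mathbb I\{\varrho_t\le r\}|\le Cg_t^2,\qquad\sqrt{u_t(1-u_t)}\le Cg_t.\tag{3}$$
By Lemma A.1, $\varrho_t(\sqrt\theta G+c)$ has density at most $C$ for $\theta\in[\frac14,1]$. Each superlevel set of $g_t$ is a difference of two balls. Thus the partial sums $S_j$ satisfy, for every $c$,
$$\mathsf Eg_t(S_j+c)\le C\sqrt t+4\kappa\delta\qquad(j\ge n/4).\tag{4}$$

*Taylor terms.* Let $H_q(w)=|w|^q\mathrm{He}_q(\langle G,w\rangle/|w|)$, where $\mathrm{He}_q$ is the Hermite polynomial. Then $\mathsf EH_q(w)H_q(w')=q!\langle w,w'\rangle^q$. Expanding the Gaussian likelihood ratio gives $u_t(y+w)=\sum_qU_q(w)$, where
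$$U_q(w)=\frac{t^{-q/2}}{q!}\mathsf E\big[\mathbb I\{|y+\sqrt tG|\le r\}H_q(w)\big]$$
is a homogeneous polynomial of degree $q$.

Write $y=|y|e$ with $|e|=1$, and let $O$ be a uniformly random orthogonal map fixing $e$. Averaging $H_q(Ow)$ over $O$ leaves $U_q(w)$ unchanged. By Cauchy–Schwarz and (3), for $q\ge1$,
$$|U_q(w)|\le Cg_t(y)\,t^{-q/2}\big(\mathsf E_O\langle w,Ow\rangle^q/q!\big)^{1/2}.$$
Put $w_1=\langle w,e\rangle$ and $\Lambda(w)=w_1^2+|w|^2/k$. We have $\langle w,Ow\rangle=w_1^2+(|w|^2-w_1^2)\vartheta$, where $\vartheta$ is symmetric, $\mathsf E\vartheta^2\le2/k$ and $\mathsf E\vartheta^4\le4/k^2$. Therefore
$$\mathsf E_O\langle w,Ow\rangle^q\le C|w|^{2q-4}\Lambda(w)^2\qquad(q\ge3).$$
For $q=3,4$ this follows by expansion. For larger $q$ use $|\langle w,Ow\rangle|\le|w|^2$.

Now let $w=w'+w''$ have independent parts, where $|w'|\le2\delta$, $\mathsf Ew'w'^T\preceq I/n$, and $w''$ is $0$ or $G/\sqrt{2n}$. We have $\mathsf E\Lambda(w')\le2/n$, $\|\Lambda(w'')\|_2\le C/n$ and $\mathsf E|w''|^q\le(\delta\sqrt q)^q$. Hence
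$$\mathsf E|w|^{q-2}\Lambda(w)\le n^{-1}(C\delta\sqrt q)^{q-2}.$$
For $t\ge\tau$ and $M$ large, the resulting bounds on $\mathsf E|U_q(w)|$ decrease geometrically. So, if two such increments $w,\tilde w$ have equal moments of all orders below $p\in\{3,4\}$, then
$$|\mathsf Eu_t(y+w)-\mathsf Eu_t(y+\tilde w)|\le Cn^{-1}\delta^{p-2}t^{-p/2}g_t(y).\tag{5}$$

*Replacement.* Let $Y_j^*$ be $2Y_j$ times an independent Bernoulli$(1/8)$ variable. Then $Y_j$ and $Y_j^*+G_j/\sqrt{2n}$ have equal moments through order three. In $\mathsf Eu_\tau(S+c)$, replace the first by the second for $j=n,\dots,1$.

At step $j$, the Gaussian parts already inserted turn $u_\tau$ into $u_{t_j}$, where $t_j=\tau+(n-j)/(2n)$. Apply (5) with $p=4$. Then apply (4) conditionally on the inserted $Y_l^*$; if $j-1<n/4$, use instead $g_{t_j}\le1\le2\sqrt{t_j}$. The total cost is at most
$$\frac{C\delta^2}n\sum_jt_j^{-2}(\sqrt{t_j}+\kappa\delta)\le C\delta(1+\kappa M^{-2}).$$
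Next replace each $Y_j^*$ by a Gaussian vector of covariance $I/(2n)$. By (5) with $p=3$ and $t=\tau+\frac12$, this costs at most $C\delta$ in total. Thus
$$|\mathsf Eu_\tau(S+c)-\mathsf Eu_\tau(G+c)|\le C\delta(1+\kappa M^{-2}).$$

*Unsmoothing.* Every closed ball centered at the origin has the form $\{\varrho_\tau\le r_1\}$. By (3), its indicator is at most $u_\tau+Ce^{-M}g_\tau$ when $r=r_1+M\sqrt\tau$. It is at least $u_\tau-Ce^{-M}g_\tau$ when $r=r_1-M\sqrt\tau$. In both cases, (3) and the density bound show that $\mathsf Eu_\tau(G+c)$ is within $CM\sqrt\tau$ of $\mathsf P\{\varrho_\tau(G+c)\le r_1\}$. Together with (4), this gives
$$\kappa\le CM^2+C(M^{-2}+e^{-M})\kappa.$$
For $M$ large, this bounds $\kappa$ independently of $n_0$. ∎

**Lemma A.3.** *In Lemma A.2, let $Y_j$ be a function of $Z_j$. Let $f$ be a polynomial of degree at most six in $\Gamma^n$. For $k\ge2$ and all $t$,*
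$$\mathsf P\big\{\big||S+c|^2-t\big|\le|f|\big\}\le C\delta+\frac{C\|f\|_2}{\sqrt{k+|c|^2}}.$$
*For $k=1$, replace $\|f\|_2$ by $\|f\|_2+\|f\|_2^{1/2}$.*

*Proof:* We may assume $n\ge7$. Split the sample into seven blocks of size at least $n/14$, and let $\mathsf E_l$ integrate out block $l$. The function $f$ is a sum of terms involving at most six observations, so $\prod_l(I-\mathsf E_l)f=0$. Hence
$$f=\sum_{l=1}^7f_l,\qquad f_l:=\mathsf E_l\prod_{l'<l}(I-\mathsf E_{l'})f .$$
Each $f_l$ is independent of block $l$, and $\|f_l\|_2\le\|f\|_2$.

The event in question implies $||S+c|^2-t|\le7|f_l|$ for some $l$. Let $c_l$ be $c$ plus the sum of the $Y_j$ outside block $l$, and condition on the observations outside that block. By Lemmas A.2 and A.1, the conditional probability is at most
$$C\delta+C|f_l|/\sqrt{k+|c_l|^2},$$
with $|f_l|+|f_l|^{1/2}$ in place of $|f_l|$ if $k=1$.

Chebyshev's inequality in the direction of $c$ gives $\mathsf P\{|c_l|<|c|/2\}\le4/|c|^2$. Thus $\mathsf E(k+|c_l|^2)^{-1}\le C/(k+|c|^2)$, and Cauchy–Schwarz finishes the proof. ∎

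### B. Proof of Theorem III.2

Constants now depend only on $K$. We may assume that $\mathcal R$ is below a small constant, so that $m\ge1$. Put
$$a=n\mu,\quad b=n\pi^*,\quad x=a^{-1/2},\quad\delta=m^{-1/2},\quad X=n\Gamma^n,\quad\zeta=x(X-a).$$
Let $J=I-\sqrt\mu\sqrt\mu^{\,T}$. Then $|x|^2=\rho$ and $\zeta=\sum_jW_j$, where $W_j=x_iJe_i$ when $Z_j=i$. The $W_j$ are centered, have covariance $J/n$, and satisfy $|W_j|\le\delta$. By Bernstein's inequality, every fixed moment of $\langle v,\zeta\rangle$ is bounded when $|v|\le C$.

*Step 1: A subspace of dimension $k$.* Since $\langle\mu,e^{-L}\rangle=1$,
$$\langle\mu,L^2\rangle\le C\,\mathsf{Var}_\mu e^{-L}\le C\sigma_\mu^2,\qquad D_\mu=\langle\mu,L-1+e^{-L}\rangle\le C\sigma_\mu^2.\tag{6}$$
In particular, $\omega:=|L|\le C\delta s$.

Let $A=\operatorname{diag}(e^{L/2})$, and let $\Pi_a,\Pi_b$ be the orthogonal projections onto $\sqrt aV$ and $\sqrt bV$. Since $A\sqrt bV=\sqrt aV$,
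$$(I-\Pi_a)\Pi_b=(I-\Pi_a)(I-A)\Pi_b .$$
This identity and its analogue with $a,b$ exchanged give $\|\Pi_a-\Pi_b\|\le C\omega$.

Let $U_0=(\sqrt aV)^\perp$ and $\ell=J(\sqrt aL)=\sqrt a(L-D_\mu)$, so that $|\ell|^2=n\sigma_\mu^2$. By Lemma III.1, $\ell_0=\sqrt a(1-e^{-L})$ lies in $U_0$. By (6),
$$|\ell-\ell_0|\le|\sqrt a(L-1+e^{-L})|\le C\omega|\ell| .$$
If $\ell=0$, put $U=U_0$. Otherwise $\langle\ell,\ell_0\rangle=\langle a-b,L\rangle>0$, and we put $U=(U_0\cap\ell^\perp)\oplus\mathbb R\ell$. In both cases $U$ has dimension $k$, contains $\ell$, and is orthogonal to $\sqrt\mu$.

Let $P$ be the projection onto $U$. When $\ell\neq0$, we have $\|P-(I-\Pi_a)\|=\sqrt2\operatorname{dist}(\ell,U_0)/|\ell|$. Therefore
$$\|P-(I-\Pi_b)\|\le C\omega.\tag{7}$$
The sum $S:=P\zeta$ satisfies the assumptions of Lemma A.2 in $U$.

*Step 2: Expansion of the statistic.* Put
$$\eta=\Pi_bA\zeta,\qquad u=\eta/\sqrt b\in V,\qquad\varphi(y)=2(1+y)\log(1+y)-2y.$$
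Optimizing over the constant component of $v$ shows that
$$T_n=2\inf_{v\in V}\sum_i\Big[X_i\log\frac{X_i}{b_ie^{v_i}}-X_i+b_ie^{v_i}\Big].$$
For $v\in V$ we have $\langle X-b,v\rangle=\langle X-a,v\rangle=\sum_ib_iu_iv_i$. Consequently
$$T_n=2nD_\mu+2\langle\ell,\zeta\rangle+\sum_ia_i\varphi(x_i\zeta_i)-\Xi,\qquad \Xi:=2\sup_{v\in V}\sum_ib_i(u_iv_i-e^{v_i}+1+v_i).\tag{8}$$

Let $\Omega$ be the event that all $|x_i\zeta_i|$ and $|u_i|$ are at most $\frac12$. Bernstein's inequality gives $\mathsf P(\Omega^c)\le4Ne^{-m/C}$.

On $\Omega$, dropping the constraint $v\in V$ gives $\Xi\le\sum b_i\varphi(u_i)$, and taking $v=u$ gives a lower bound. Both bounds equal $\sum b_i(u_i^2-u_i^3/3+O(u_i^4))$. Thus, on $\Omega$,
$$T_n=2nD_\mu+2\langle\ell,S\rangle+Q-\tfrac13\mathcal C+O(g),\tag{9}$$
where
$$Q=|\zeta|^2-|\eta|^2,\qquad\mathcal C=\sum_i\Big(\frac{\zeta_i^3}{\sqrt{a_i}}-\frac{\eta_i^3}{\sqrt{b_i}}\Big),\qquad g=\sum_ix_i^2(\zeta_i^4+\eta_i^4).$$
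The moment bounds give $\|g\|_2\le C\rho$.

*Step 3: The quadratic term.* The vectors $\sqrt b$ and $\sqrt b(\psi_j-\langle\pi^*,\psi_j\rangle)$ form a basis of $\sqrt bV$. Computing the projection in this basis gives
$$|\eta|^2=n\langle\Gamma^n-\mu,\psi\rangle^T(\mathrm{Cov}_{\pi^*}\psi)^{-1}\langle\Gamma^n-\mu,\psi\rangle .$$
Since $\mathsf E|\zeta|^2=N-1$, it follows that $\mathsf EQ=k+\beta$.

For a symmetric matrix $R$, the off-diagonal part of $\sum_{j,l}W_j^TRW_l$ has variance at most $2\|R\|^2$. The diagonal part has variance at most $\delta^2\|R\|^2$. Take $R=I-A\Pi_bA-P$, which has $\|R\|\le C\omega$ by (7). We obtain
$$\big\|Q-|S|^2-\beta\big\|_2\le C\delta s.\tag{10}$$
Also $\Pi_bA\sqrt\mu=\sqrt{\pi^*}$, so $\mathsf E|\eta|^2=\operatorname{tr}(\Pi_bA^2)-1$. Since $\|I-\Pi_b\|=\sqrt k$,
$$\beta=\operatorname{tr}\big(\Pi_b(I-A^2)\big)=-\sum_iL_i+O(\omega^2+\sqrt k\,\omega).\tag{11}$$

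*Step 4: The cubic term.* Put $M=A^{1/3}\Pi_bAJ$ and $B=J-M$. These matrices have bounded operator norms. By (7), $\|B-P\|\le C\omega$, and so $\|B\|\le Cs$. With $r_i=Je_i$ and $q_i=M^Te_i$,
$$\mathcal C=\mathcal A[\zeta,\zeta,\zeta],\qquad\mathcal A:=\sum_ix_i(r_i^{\otimes3}-q_i^{\otimes3}).$$
Telescoping the difference writes $\mathcal A$ as a sum of three tensors. Each is the image of $\sum_ix_i(r_i-q_i)\otimes e_i\otimes e_i$ under a map of bounded operator norm. Hence
$$\|\mathcal A\|\le C\Big(\sum_ix_i^2|r_i-q_i|^2\Big)^{1/2}\le C\min\{\delta s,\sqrt\rho\}.\tag{12}$$

Let $\operatorname{tr}\mathcal A$ be the vector with entries $\sum_i\mathcal A_{iil}$. Split $\mathcal C=\sum\mathcal A[W_j,W_{j'},W_{j''}]$ according to which indices coincide.

- Three distinct indices give a centered sum with second moment at most $6\|\mathcal A\|^2$.
- Exactly two equal indices give $3(1-1/n)\langle\operatorname{tr}\mathcal A,\zeta\rangle$ plus a degenerate U-statistic. The latter has second moment at most $C\sum_{i,l}x_i^2\mathcal A_{iil}^2\le C\|\mathcal A\|^2$.
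- Three equal indices give a sum with variance at most $\|\mathcal A\|^2$ and mean $\sum_ix_i\mathcal A_{iii}$. This mean is $O(\rho)$ by (12).

Since $|r_i|^2=1-\mu_i$,
$$\operatorname{tr}\mathcal A=B^Tx-B^T(\mu x)+\sum_ix_i(|r_i|^2-|q_i|^2)q_i .$$
The last two terms have norm at most $C\delta s$. So does $B^Tx/n$, because $n\ge N$. Therefore
$$|\mathsf E\mathcal C|\le C\rho,\qquad\big\|\mathcal C-\mathsf E\mathcal C-3\langle B^Tx,\zeta\rangle\big\|_2\le C\delta s.\tag{13}$$
Finally, $|B^Tx-Px|\le C\sqrt\rho\min\{1,\omega\}\le C(\rho+\omega)$.

*Step 5: Conclusion.* Put $c=\ell-\frac12Px\in U$ and $\nu'=|c|^2$. By (9), (10) and Step 4, on $\Omega$,
$$\big|T_n-(2nD_\mu+\beta-\nu'+|S+c|^2)\big|\le|f|+Cg .$$
Here $f$ and $g$ are polynomials of degree at most four in $\Gamma^n$, and $\|f\|_2+\|g\|_2\le Cs\mathcal R$.

Since $|Px|^2\le\rho\le s^2\mathcal R$ and $\mathcal R$ is small, $k+\nu'\asymp s^2$. Apply Lemma A.3 to $2f$ and to $2Cg$, and then Lemma A.2. For $k\ge2$ this gives
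$$d_{\rm K}\big(T_n,\ 2nD_\mu+\beta-\nu'+\chi_k^2(\nu')\big)\le C\mathcal R+4Ne^{-m/C}.$$

It remains to replace $\nu'$ by $\nu$. We have
$$\nu'=n\sigma_\mu^2-\sum_iL_i+ND_\mu+\tfrac14|Px|^2 .$$
By (6) and $n\ge Nm$, $ND_\mu\le C\delta^2s^2$. Using (11) and $\nu'\ge0$, we get $|\nu-\nu'|\le Cs^2\mathcal R$. Hence $k+\nu\asymp s^2$, and by Lemma A.1 the replacement costs at most $C\mathcal R$. This proves (2).

For $k=1$, the extra terms from Lemmas A.3 and A.1 are at most $C\sqrt{s\mathcal R}/s$ and $Ce^{-s^2/C}s\sqrt{\mathcal R}$. Both are at most $C\sqrt{\mathcal R/s}$. ∎

### C. Proof of Theorem III.3

We keep the notation of Appendix B. If $N/(m\sqrt k)\le1$, then $N\le m^2$, so $Ne^{-m/C}=O(\delta)$. The upper bound in (i) therefore follows from (2).

*Proof of part (ii):* Let $\alpha=\lfloor N/2\rfloor/N\in[\frac13,\frac12]$. Then $\rho n/N^2=1+\alpha(1-\alpha)/2\ge10/9$. Hence
$$|Jx|^2=\rho-\frac{N^2}n\ge\frac\rho{10}\ge\frac N{20m},\qquad|(Jx)_i|=x_i|1-N\mu_i|\le x_i .$$
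Choose a $k$-dimensional subspace $U\perp\sqrt\mu$ containing $Jx$. Take $\pi=\mu$ and $V=\{v:\sqrt av\perp U\}$, which contains the constants. Then $L=0$, $B=P$, $Px=Jx$ and $\eta=(I-P)\zeta$.

Put $h=Px/5$. Since $h\perp\sqrt aV$, replacing $u$ by $x(\eta+h)$ does not change $\Xi$ in (8). So, on $\Omega$,
$$\Xi\le\sum_ia_i\varphi\big(x_i(\eta_i+h_i)\big).$$
Now use $\varphi(y)=y^2-y^3/3+y^4/6+O(|y|^5)$, $h\perp\eta$ and $|h_i|\le x_i$. On $\Omega$,
$$T_n\ge|S|^2-\tfrac13\mathcal C+F-C\delta\sum_ix_i^2(1+\zeta_i^6+\eta_i^6),\tag{14}$$
where
$$F:=-|h|^2+\sum_ix_ih_i\eta_i^2+\tfrac16\sum_ix_i^2(\zeta_i^4-\eta_i^4).$$

We first bound the mean of $F-\mathcal C/3$, by a calculation of the kind used for Bartlett corrections. For $v=e_i$ or $v=(I-P)e_i$ we have $\langle v,\sqrt\mu\rangle=\sqrt{\mu_i}$. The second, third and fourth moments of $\langle v,\zeta\rangle$ are then
$$|v|^2-\mu_i,\qquad\sum_jx_jv_j^3+O(\mu_ix_i),\qquad3|v|^4+O(\mu_i+\delta^2).$$
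Put $p_i=P_{ii}$, and note that $\sum\mu_ix_i^2=N/n\le\delta^2$. The Schur product theorem and $P\preceq I$ give $(P_{ij}^3)\preceq\operatorname{diag}(p_i^2)$. Therefore
$$\mathsf E\mathcal C=\sum_ix_i^2(3p_i-3p_i^2)+\sum_{i,j}x_ix_jP_{ij}^3+O(\delta^2)\le\sum_ix_i^2(3p_i-2p_i^2)+C\delta^2,$$
$$\mathsf EF=-|h|^2+\langle x-px,h\rangle+\sum_ix_i^2\big(p_i-\tfrac12p_i^2\big)+O\big(\delta^2(1+\rho)\big).$$
Up to $O(\delta^2(1+\rho))$, the mean of $F-\mathcal C/3$ is thus at least
$$\tfrac16|px|^2-\langle px,h\rangle+\langle x,h\rangle-|h|^2\ \ge\ \langle x,h\rangle-\tfrac52|h|^2=\tfrac1{10}|Px|^2 .$$

Next we show that $\mathsf{Var}\,F\le C\delta^2\rho$. For the quadratic part this follows from the variance bound in Step 3. For the quartic part, put $y=(I-P)W_1$ and $\eta'=\eta-y$, which are independent. Adding $W_1$ changes $\sum x_i^2\eta_i'^4$ by
$$4\sum_ix_i^2\eta_i'^3y_i+O\Big(\delta^2\sum_i(1+\eta_i'^2)y_i^2\Big).$$
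This has second moment at most $C\delta^2\rho/n$, because $\mathsf Eyy^T\preceq I/n$ and $\mathsf E|y|^4\le\rho/n$. The Efron–Stein inequality gives the required bound, and the same argument applies to $\sum x_i^2\zeta_i^4$.

Put $\gamma=|Px|^2/4$, so that $N/(80m)\le\gamma\le\rho\le c_0\sqrt k$. Combining these estimates with (13) and (14), we find that on $\Omega$
$$T_n\ge\big|S-\tfrac12Px\big|^2-\tfrac35\gamma-|f|,$$
where $f$ has degree at most six and $\|f\|_2\le C\delta\sqrt k$. Lemmas A.2 and A.3 yield
$$\mathsf P\{T_n\le k\}\le\Phi(\gamma)+C\delta,\qquad\Phi(\gamma):=\mathsf P\{\chi_k^2(\gamma)\le k+\tfrac35\gamma\}.$$
Since $f_{k+2}(k)=f_k(k)$, we have $\Phi'(0)=-\frac25f_k(k)\le-1/(C\sqrt k)$. Moreover,
$$\Phi''(\gamma)=\big(\tfrac9{25}f'_{k,\gamma}-\tfrac65f'_{k+2,\gamma}+f'_{k+4,\gamma}\big)\big(k+\tfrac35\gamma\big)=O(1/k),$$
because $|f_j'|\le C/j$ on $[2,\infty)$ for $j\ge2$. For $c_0$ small, it follows that $\Phi(0)-\Phi(\gamma)\ge\gamma/(C\sqrt k)$. This proves (ii). ∎

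*Proof of the lower bound in (i):* Put $C_2=2C_1/c_1$. We first show that, for absolute constants $m_0$ and $c_2>0$,
$$\Delta^*(N,k,m)\ge c_2\delta\quad\text{for integers }m\ge m_0\text{ with }k\le C_2^2m.\tag{15}$$

Let $V$ consist of the functions that are constant on $\{1,\dots,k+1\}$. Let $\mu_1=m/n$, and let the other masses of $\mu$ be equal. Obtain $\pi$ from $\mu$ by moving half the mass of letter $1$ evenly to letters $2,\dots,k+1$. Then $\pi^*=\pi$, $L_1=\log2$, and $L_i=O(1/n)$ for $i>1$.

Let $n\to\infty$ with $N,k,m$ fixed. Then $n\sigma_\mu^2\to m\log^22$. Also $\beta\to0$, by the first equality in (11) and $(\Pi_b)_{11}\to0$. With $X_+=\sum_{i\le k+1}X_i$ and $\bar\mu=\mu(\,\cdot\mid\{1,\dots,k+1\})$,
$$T_n-2nD_\mu=2\langle X-a,L\rangle+2\sum_{i\le k+1}X_i\log\frac{X_i}{X_+\bar\mu_i}.$$
Separate letter $1$ by the chain rule for divergence. Apply the Poisson limit to $X_1$ and, conditionally on $X_1$ and $X_+$, the classical chi-square limit to the other $k$ letters. The variables $\delta(T_n-2nD_\mu-k+1)$ and $\delta(T_n^*-2nD_\mu-k+1)$ then converge in law to
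$$\lambda Y+\delta\mathcal D+E\qquad\text{and}\qquad\lambda G+\delta G^2+E .$$
Here $\lambda=2\log2$, $Y$ is a standardized Poisson$(m)$ variable, $\mathcal D=m\varphi(\delta Y)$, and $G$ is standard normal. The variable $E=\delta(\chi^2_{k-1}-k+1)$ is independent of $Y$ and $G$. Since $d_{\rm K}$ is lower semicontinuous under weak convergence, $\Delta^*$ is at least the distance between these two limits.

Now let $m\to\infty$. We have $0\le\mathcal D\le2Y^2$ and $(Y,\mathcal D)\to(G,G^2)$ in law, with bounded moments. Uniformly for $t\in[1,2]$,
$$\mathsf Ee^{it(\lambda Y+\delta\mathcal D)}-\mathsf Ee^{it(\lambda G+\delta G^2)}=\mathsf Ee^{it\lambda Y}-\mathsf Ee^{it\lambda G}+o(\delta)=\tfrac\delta6(it\lambda)^3e^{-\lambda^2t^2/2}+o(\delta).$$
Also $\mathsf Ee^{itE}=e^{-t^2(k-1)/m}+o(1)$, uniformly for $k\le C_2^2m$.

Integrate the difference of the characteristic functions of the two limits against a fixed smooth probability density $w$ supported in $[1,2]$. For large $m$, the result has modulus at least a constant times $\delta$. It is also the difference of the expectations of the Fourier transform $\hat w$ under the two laws, so its modulus is at most $\int|\hat w'|$ times their Kolmogorov distance. This proves (15).

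Finally, $\Delta^*$ is nonincreasing in $m$. Replace $m$ by the least integer not below $\max\{m,m_0,4,N/(c_0\sqrt k)\}$. This changes the right side of (i) by at most a constant factor. If now $N/(m\sqrt k)\ge C_2\delta$, part (ii) gives the lower bound. Otherwise $\sqrt k/m\le C_2\delta$, so $k\le C_2^2m$, and (15) gives it. ∎
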